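# HOW MANY EVALUATIONS ARE NEEDED TO CHOOSE PUBLIC PROJECTS UNDER A KNOWN PATTERN OF COMPLEMENTS AND SUBSTITUTES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner must find the best package of $n$ public projects, and she learns the exact value of a package by evaluating it. She knows a *pattern*: a list of $m$ groups within which projects may interact and, for each interacting pair, whether the two are complements, substitutes, or of unknown sign. For every pattern, we determine the worst-case number of evaluations up to the constant in the exponent and a factor polynomial in $n$ and $m$. The answer is $2^{\Theta(w)}$. Here $w$ is the largest number of disjoint cycles, each with an odd number of substitute links, that each contain at least two projects of one common group. The upper bound is deterministic, and the lower bound holds for randomized algorithms. With polynomially many groups, polynomially many evaluations therefore suffice if and only if $w=O(\log n)$. Only evaluations are counted. The algorithm may use exponential computation, and it is not bottom–up.

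## 1 Introduction

Two kinds of prior knowledge are known to shorten the search for an optimal package of projects. The first concerns signs. If all projects are complements, the value function is supermodular, and polynomially many evaluations suffice (Schrijver 2000, Iwata, Fleischer and Fujishige 2001). The second concerns scope. If projects interact only in small groups, the whole value function can be recovered from few evaluations. A public budget usually satisfies neither condition. It contains large groups of complements, such as the parts of a transit system, together with projects that duplicate one another.

Page (1994) argues that a planner often knows the direction of an external effect without knowing its size. He proposes dividing value functions into classes on this basis and finding an efficient algorithm for each class, and he treats two classes with positive complementarities. He also shows that the size of the largest interaction is a poor measure of difficulty. This leaves the general question open: *given what the planner knows about signs and scope, how many evaluations does she need?*

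We answer this question when her knowledge consists of $m$ groups that contain all interactions, together with a sign, possibly unknown, for each interacting pair. The answer depends on one parameter, the *conflict number* $w$. A deterministic algorithm finds an optimal package with

$$2^{18w+6}\,n\,(m+p(n))$$

evaluations, where $p$ is a fixed polynomial. Every algorithm that succeeds with probability $2/3$ needs at least $\frac23e^{w/32}-2$. The algorithm consists of supermodular maximization and interpolation, applied to pieces joined along small boundaries. Thus, up to a polynomial, these two methods account for all the savings that such knowledge permits. Like Page, we count evaluations and regard computation as cheap by comparison. Unlike him, we allow any package to be evaluated at any time.

The closest classifications concern running time for explicitly given functions, where the local terms are restricted but may be placed anywhere (Cohen et al. 2006, Thapper and Živný 2016). Here the terms are unknown and their placement is fixed. Work on evaluations has treated particular classes, including submodular, posimodular and $k$-distant submodular functions (Chakrabarty et al. 2022, Ishii and Makino 2014, Mizutani 2024). The criterion for turning substitutes into complements by relabeling goes back to Harary (1953); see also Neary (2026). Baldwin et al. (2026) mix substitutes and complements in a different sense, defined through demand. We know of no earlier classification by number of evaluations that covers all patterns.

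Several of our tools are borrowed. Geelen et al. (2009) use odd paths to isolate a nearly bipartite block, and Demaine, Hajiaghayi and Kawarabayashi (2010) decompose graphs into such pieces. Halving a boundary to keep it small is a device of Robertson and Seymour (1995). Our tables are those of nonserial dynamic programming (Bertelè and Brioschi 1972). The lower bound hides the optimum where a fixed query is unlikely to land, as in Feige, Mirrokni and Vondrák (2011).

Section 2 defines patterns. Section 3 reviews the two standard methods. Section 4 introduces the conflict number, and Section 5 defines the cost of search. Section 6 constructs the algorithm and states the main theorem. Section 7 discusses its limits. The lower bounds are proved in an appendix.

## 2 Public Projects with Known Signs

### 2.1 Preliminaries

The projects are $N=\{1,\dots,n\}$, and a package is a subset of $N$. A value function assigns a real number $V(X)$ to each package, with $V(\emptyset)=0$.

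*The* **decomposition coefficients** *of $V$ are the unique numbers $\beta_{V,I}$ with $V(X)=\sum_{I\subseteq X}\beta_{V,I}$ for all $X$.*

They are given by $\beta_{V,I}=\sum_{J\subseteq I}(-1)^{|I\setminus J|}V(J)$. We use the same notation for functions that do not vanish at $\emptyset$. If a function depends only on $X\cap K$, its coefficients vanish unless $I\subseteq K$.

*The* **cross effect** *of $i$ and $j$ at $X\subseteq N\setminus\{i,j\}$ is*

$$\Delta_{ij}V(X)=V(X\cup\{i,j\})-V(X\cup\{i\})-V(X\cup\{j\})+V(X).$$

The cross effect is the sum of the $\beta_{V,I}$ with $\{i,j\}\subseteq I\subseteq X\cup\{i,j\}$. A function is supermodular exactly when all its cross effects are nonnegative.

### 2.2 Patterns

*A* **pattern** *$\Pi$ consists of $m$ subsets of $N$, called* **groups**, *and two sets of pairs, $E^+$ and $E^-$. The groups cover $N$, and $E^+\cup E^-$ is the set of pairs that lie in a common group.*

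A pair that belongs only to $E^+$ is a pair of complements. A pair that belongs only to $E^-$ is a pair of substitutes. A pair in both has unknown sign, and that sign may vary with $X$.

*The* **class** *$G(\Pi)$ consists of the value functions satisfying (i)–(iii):*

$$\begin{array}{ll}(i)&\beta_{V,I}\neq0\ \text{ only if } I \text{ is contained in a group}\\(ii)&\Delta_{ij}V(X)>0\ \text{ only if } \{i,j\}\in E^+\\(iii)&\Delta_{ij}V(X)<0\ \text{ only if } \{i,j\}\in E^-\end{array}$$

The values of single projects are unrestricted. If the planner knows only which pairs interact and with what signs, she takes the groups to be the maximal sets of pairwise interacting projects. Condition (i) then follows from (ii) and (iii).

The planner may instead know signs of coefficients. Call a pattern **labeled** if each group has a label $+$ or $-$, and $E^+$ and $E^-$ consist of the pairs lying in a group with the corresponding label. A set may be listed once with each label.

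*For a labeled pattern, the* **class** *$G^*(\Pi)$ consists of the value functions for which every nonzero $\beta_{V,I}$ with $|I|\ge2$ has the sign of some group containing $I$.*

The formula for cross effects shows that $G^*(\Pi)\subseteq G(\Pi)$. Both classes are closed under addition. With the single group $N$ labeled $+$, the class $G^*(\Pi)$ is Page's POS, and $G(\Pi)$ is the class of supermodular functions.

*The* **graph** *of $\Pi$ has vertex set $N$, a positive edge for each pair in $E^+$, and a negative edge for each pair in $E^-$.*

A pair of unknown sign has two parallel edges, which form a cycle of length two. A path or cycle is **odd** if it has an odd number of negative edges. A set of projects is **balanced** if it contains no odd cycle. Disjoint paths or cycles have no project in common.

## 3 Relabeling and Interpolation

To *relabel* a set $S$ is to exchange "yes" and "no" for its projects. This reverses the cross effects, and the signs of the edges, for pairs with exactly one member in $S$. It preserves the parity of every cycle. A balanced set can be relabeled so that all its edges are positive (Harary 1953).

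There is a polynomial $p$ such that a deterministic algorithm finds a maximizer of any real supermodular function of at most $n$ projects, and its value, with $p(n)$ evaluations (Schrijver 2000, Iwata, Fleischer and Fujishige 2001). This gives the first method.

**Claim 3.1** *Let $B$ be balanced, and let $F$ be a function on the subsets of $B$ that satisfies (ii) and (iii). Then $F$ can be maximized with $p(n)$ evaluations.*

pf: After relabeling, all cross effects of $F$ are nonnegative. ∎

The second method ignores signs. Write $\binom{n}{\le k}$ for the number of packages with at most $k$ projects.

**Claim 3.2** *Let $F$ be a sum of $m$ functions, each depending on a known set of at most $k$ projects. Then $\min\{m2^k,\binom n{\le k}\}$ evaluations determine $F$.*

pf: Evaluate $F$ on all subsets of the known sets. The formula for $\beta_{F,I}$ gives the coefficients of these subsets. All other coefficients vanish. ∎

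Either method can be far from efficient.

Example: Let $K$ be a group of $d\ge2$ complements. Give each project of $K$ two private neighbors, and let the three be pairwise substitutes, with each pair its own group. Interpolation uses about $2^d$ evaluations. There are $d$ disjoint odd triangles, so at least $d$ decisions must be fixed before the remaining projects are balanced. Yet the problem is easy. The planner can compute the best choice of the two neighbors for each decision on their project, and what remains is supermodular on $K$.

## 4 The Conflict Number

The example has both a large group and many odd cycles, but each odd cycle touches the large group only once. Difficulty arises when many odd cycles touch the same group twice.

*The* **conflict number** *$w$ of a pattern is the largest $d$ for which there are a group $K$ and $d$ disjoint odd cycles, each containing at least two projects of $K$.*

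In the example of Section 3, $w=1$.

Example: Let $K=\{a_1,b_1,\dots,a_d,b_d\}$ be a group of complements. Add projects $c_1,\dots,c_d$ and the groups $\{a_k,c_k\}$ and $\{b_k,c_k\}$. If each $c_k$ is a substitute for both $a_k$ and $b_k$, then $w=0$. If each $c_k$ is a substitute for $a_k$ and a complement for $b_k$, then $w=d$. The second pattern has fewer substitutes, but we will see that it needs exponentially many evaluations.

## 5 The Cost of Search

An algorithm knows the pattern. It chooses packages one at a time, observes their exact values, and finally names a package.

*The* **deterministic cost** *$D(G)$ is the least $q$ such that some deterministic algorithm, for every $V\in G$, makes at most $q$ evaluations and names an optimal package.*

*The* **randomized cost** *$R(G)$ is the least $q$ such that some randomized algorithm, for every $V\in G$, makes at most $q$ evaluations and names an optimal package with probability at least $2/3$.*

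Clearly $R(G)\le D(G)$, and neither cost increases when the class shrinks.

## 6 ALGO–CN

Fix a pattern with conflict number $w$, and put

$$s=3w+1,\qquad t=2s.$$

A group is **large** if it has more than $2t$ projects.

*The* **boundary** *$\partial A$ of a set $A$ consists of the projects outside $A$ that have an edge to $A$. Two sets are* **separated** *if they are disjoint and no edge joins them.*

Any two projects in a group are joined by an edge. Hence a group that meets $A$ is contained in $A\cup\partial A$.

### 6.1 Splitting a Set of Projects

We use one theorem from graph theory. For a set $J$ of vertices, a *$J$-path* has two distinct ends in $J$ and no other vertex in $J$.

**Odd path theorem** (Chudnovsky et al. 2006, for the group of order two) *If a signed graph has at most $k$ disjoint odd $J$-paths, then some set of at most $2k$ vertices meets every odd $J$-path.*

Claim 6.1 says that all conflicts involving one group can be removed by deleting a few projects.

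**Claim 6.1** *For every group $K$, there is a set $Z$ with $|Z|\le3w$ that meets every odd cycle containing at least two projects of $K$.*

pf: Take a maximal collection of disjoint odd cycles of length two or three inside $K$. Let $r\le w$ be their number, $Z_1$ their set of projects, and $J=K\setminus Z_1$. Then $J$ has no parallel edges and no odd triangle. If $J$ is nonempty, pick one of its projects and relabel that project's negative neighbors in $J$. All edges inside $J$ are now positive.

Delete $Z_1$. Any odd $J$-path, together with the positive edge between its ends, is an odd cycle containing two projects of $K$. So there are at most $w-r$ disjoint odd $J$-paths, and some set $Z_2$ with $|Z_2|\le2(w-r)$ meets all of them.

An odd cycle that avoids $Z_1$ and contains two projects of $K$ divides into $J$-paths. One of these is odd, so the cycle meets $Z_2$. Take $Z=Z_1\cup Z_2$, which has at most $3r+2(w-r)\le3w$ projects. ∎

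Claim 6.2 describes the whole graph as seen from a large group.

**Claim 6.2** *For every large group $K$, there are disjoint sets $Z$ and $B$ such that:*

*(i) $|Z|\le3w$ and $K\subseteq Z\cup B$;*

*(ii) $B$ is balanced;*

*(iii) each component of the graph on $N\setminus(Z\cup B)$ has at most one neighbor in $B$.*

pf: Take $Z$ from Claim 6.1. The set $K\setminus Z$ has at least three pairwise adjacent projects, so it induces a 2-connected graph. Let $B$ be a maximal set with $K\setminus Z\subseteq B\subseteq N\setminus Z$ that induces a 2-connected graph. Then (i) holds. If a component had two neighbors in $B$, a path through it could be added to $B$. This proves (iii).

Suppose that $B$ contains an odd cycle. Choose distinct $a,b\in K\setminus Z$ and an edge $e$ between them. By Menger's theorem, $B$ contains two disjoint paths, possibly trivial, from $a$ and $b$ to the cycle, each meeting the cycle only at its last vertex. The two arcs between these last vertices have opposite parities. Hence $B$ contains a path from $a$ to $b$ whose parity differs from that of $e$. Together with $e$, it forms an odd cycle that contains $a$ and $b$ and avoids $Z$, a contradiction. ∎

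We call the components in (iii) the **branches** of $K$. A branch $C$ is disjoint from $K$ and has $|\partial C|\le s$.

Different groups give different descriptions, and these may overlap. Claim 6.3 removes the overlaps.

**Claim 6.3** *Consider a finite list of sets, each with a boundary of size at most $t$. They can be replaced by pairwise separated subsets, each with a boundary of size at most $t$, so that every large group that met a set in the list still meets one.*

pf: Suppose that $A_1$ and $A_2$ are not separated. Define the proper subsets

$$A_1'=A_1\setminus(A_2\cup\partial A_2),\qquad A_2'=A_2\setminus(A_1\cup\partial A_1).$$

No project of $\partial A_1'$ lies in $A_2$. Such a project therefore belongs to $\partial A_1\setminus A_2$ if it is outside $A_1$, and to $\partial A_2\cap A_1$ if it is inside. Thus

$$|\partial A_1'|\le|\partial A_1\setminus A_2|+|\partial A_2\cap A_1|.$$

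Adding the symmetric inequality gives $|\partial A_1'|+|\partial A_2'|\le|\partial A_1|+|\partial A_2|\le2t$. We may therefore assume that $|\partial A_1'|\le t$. Replace $A_1$ by $A_1'$.

Let $K$ be a large group that meets $A_1$ but not $A_2$. It lies in $A_1\cup\partial A_1$. Since $|K|>2t$, it has a project outside $\partial A_1\cup\partial A_2$, and that project belongs to $A_1'$. So no large group is lost. Each replacement lowers the total size of the sets, and the process ends. ∎

*A* **split** *of $U\subseteq N$ is a possibly empty list $A_1,\dots,A_r$ of pairwise separated, nonempty subsets of $U$, each with $|\partial A_i|\le t$, whose* **core** *$Q=U\setminus\bigcup_iA_i$ is nonempty and satisfies (a) or (b):*

*(a) There is a balanced $Q'\subseteq Q$ with $|Q\setminus Q'|\le s$ and $|\partial A_i\cap Q'|\le1$ for every $i$.*

*(b) Every group that meets none of the $A_i$ has at most $2t$ projects in $Q$.*

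Claim 6.4 is the structural fact on which the algorithm rests.

**Claim 6.4** *Every nonempty $U$ with $|\partial U|\le t$ has a split.*

pf: Choose $u\in U$ and let $W=\partial U\cup\{u\}$, so that $|W|\le2s+1$. Fix the sets of Claim 6.2 for each large group. Call a branch *heavy* if it contains more than $s$ projects of $W$. In both cases below, $u$ belongs to the core.

Case 1: Some large group has no heavy branch.

Let $Z$ and $B$ be its sets. For each of its branches $C$, put $A_C=(C\cap U)\setminus\{u\}$, and discard the empty sets. These sets are pairwise separated. A project of $\partial A_C$ lies either in $\partial C$ or in $C\cap W$, so $|\partial A_C|\le s+s=t$.

The core $Q$ is contained in $B\cup Z\cup\{u\}$. Put $Q'=Q\cap B$. This set is balanced, and $|Q\setminus Q'|\le3w+1=s$. Also $\partial A_C\cap Q'\subseteq\partial C\cap B$, which has at most one member. So (a) holds.

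Case 2: Every large group $K$ has a heavy branch $C_K$.

For each large group put

$$A_K=U\setminus(C_K\cup\partial C_K\cup\{u\}).$$

No project of $C_K$ is adjacent to $A_K$. Hence $\partial A_K\subseteq\partial C_K\cup(W\setminus C_K)$. Because $C_K$ is heavy, $|W\setminus C_K|\le s$, and so $|\partial A_K|\le t$.

If $|K\cap U|>2t$, then $K$ meets $A_K$, because $K$ avoids $C_K$ and $|\partial C_K\cup\{u\}|\le s+1\le2t$. Apply Claim 6.3 to the sets $A_K$ and discard the empty sets. Every group with more than $2t$ projects in $U$ meets one of the resulting sets. So (b) holds. ∎

### 6.2 ALGO–CN

From now on $V\in G(\Pi)$. Claim 6.5 says that separated sets can be optimized independently once the other decisions are made.

**Claim 6.5** *Let $A_1,\dots,A_r$ be pairwise separated, let $P$ be a package disjoint from them, and let $X_i\subseteq A_i$. With $P_i=P\cap\partial A_i$,*

$$V(P\cup X_1\cup\dots\cup X_r)=V(P)+\sum_{i=1}^r\big[V(P_i\cup X_i)-V(P_i)\big].$$

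pf: Expand the left side in coefficients. The sets $I$ that meet no $A_i$ contribute $V(P)$. A set $I$ with a nonzero coefficient that meets $A_i$ lies in $A_i\cup\partial A_i$, and so meets no other $A_j$. These sets contribute the $i$th bracket. ∎

*A* **table** *for $A$ gives, for each $Y\subseteq\partial A$, a set $T_A(Y)$ that maximizes $V(Y\cup X)$ over $X\subseteq A$.*

Since $\partial N=\emptyset$, a table for $N$ is an optimal package. The following procedure builds a table for any nonempty $U$ with $|\partial U|\le t$.

**ALGO–CN** applied to $U$:

Step 1: Choose a split $A_1,\dots,A_r$ of $U$, with core $Q$. This requires no evaluations.

Step 2: Apply ALGO–CN once to each $A_i$, and store the tables.

Step 3: For each $Y\subseteq\partial U$, define for $X\subseteq Q$

$$c(X)=X\cup Y\cup\bigcup_iT_{A_i}\big((X\cup Y)\cap\partial A_i\big),\qquad F(X)=V(c(X)),$$

and perform Steps 4 and 5.

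Step 4: If the split satisfies (a), try every choice of decisions on $Q\setminus Q'$, and for each choice maximize $F$ over the decisions on $Q'$ by Claim 3.1. Otherwise determine $F$ by Claim 3.2 and maximize it without further evaluations.

Step 5: Let $X^*$ maximize $F$, and set $T_U(Y)=c(X^*)\cap U$.

**Claim 6.6** *ALGO–CN applied to $N$ finds an optimal package. Its number of evaluations is at most*

$$n\,2^t\left(2^sp(n)+\min\left\{m2^{2t},\binom n{\le2t}\right\}\right).$$

pf: The proof has three parts.

Part 1: Step 4 is valid.

Suppose that (a) holds, and fix the decisions on $Q\setminus Q'$. By Claim 6.5, $F(X)$ equals $V(X\cup Y)$ plus terms that each depend on at most one project of $Q'$. Such terms have no cross effects. So $F$ satisfies (ii) and (iii) of Section 2.2 on the balanced set $Q'$, and Claim 3.1 applies.

Suppose that (b) holds. Assign each nonzero coefficient to a group containing its set, so that $V(P)=\sum_KV_K(P\cap K)$. If $K$ meets some $A_i$, then $K\subseteq A_i\cup\partial A_i$. Since $\partial A_i$ meets no $A_j$, the set $c(X)\cap K$ depends only on $X\cap\partial A_i$. If $K$ meets no $A_i$, then $c(X)\cap K$ depends only on $X\cap K$, and $|K\cap Q|\le2t$. So Claim 3.2 applies with $k=2t$.

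Part 2: The tables are correct.

We use induction on $|U|$. By Claim 6.5 and the correctness of the smaller tables, $c(X)$ is a best way to extend $X\cup Y$ by projects of the $A_i$. Maximizing over $X$ therefore gives a best subset of $U$.

Part 3: The count.

The cores produced by the recursion are nonempty and disjoint, so there are at most $n$ calls. Each call considers at most $2^t$ sets $Y$. Given the stored tables, a value of $F$ costs one evaluation of $V$. Claims 3.1 and 3.2 now give the bound. ∎

The next two claims show that exponential dependence on $w$ is unavoidable for every pattern.

**Claim 6.7** *For every pattern, $R(G(\Pi))\ge\frac23e^{w/32}-2$.*

pf: See Appendix A.1.

**Claim 6.8** *For every labeled pattern, $R(G^*(\Pi))\ge\frac23\,2^w-1$.*

pf: See Appendix A.2.

Substituting the values of $s$ and $t$ in Claim 6.6 gives the main result.

**Theorem** *Let $\Pi$ be a pattern with $n$ projects, $m$ groups and conflict number $w$. Let $G=G(\Pi)$, or let $G=G^*(\Pi)$ if $\Pi$ is labeled. Then*

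$$\tfrac23e^{w/32}-2\ \le\ R(G)\ \le\ D(G)\ \le\ 2^{18w+6}\,n\,\big(p(n)+m\big).$$

*Whatever the number of groups,*

$$D(G)\le2^{9w+3}\,n\left(p(n)+\binom n{\le12w+4}\right).$$

**Corollary 6.1** *Consider a sequence of patterns with $n\to\infty$, and either cost.*

*(i) If $m$ is polynomial in $n$, the cost is polynomial if and only if $w=O(\log n)$.*

*(ii) For any $m$, the cost is at most $2^{(\log n)^{O(1)}}$ if and only if $w\le(\log n)^{O(1)}$.*

*(iii) For any $m$, the cost is at most $2^{o(n)}$ if and only if $w=o(n)$.*

pf: Necessity follows from the lower bound. Sufficiency in (i) follows from the first upper bound. For (ii) and (iii), use the second upper bound and $\binom n{\le k}\le(en/k)^k$ for $1\le k\le n$. ∎

The conflict number also limits mechanisms, whatever messages they use. The reduction follows the approach of Nisan and Segal (2006).

**Corollary 6.2** *Let $\Pi$ be labeled, and let each of two agents have a private value function in $G^*(\Pi)$. Any protocol that announces a package maximizing the sum of their values, with probability at least $2/3$, exchanges $\Omega(2^w)$ bits in the worst case as $w\to\infty$.*

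pf: See Appendix A.2.

Conversely, the sum of any number of agents' value functions remains in the class. A planner who receives truthful answers can therefore run ALGO–CN by asking each agent for one value per evaluation.

## 7 Discussion

The dependence on $m$ cannot be dropped from the deterministic bound. The following example uses a dimension argument of the kind in Graur et al. (2020).

Example: Let $2\le k\le n$, let the groups be all $m=\binom nk$ sets of size $k$, and let all signs be unknown. Then $w=\lfloor k/2\rfloor$. Suppose that a deterministic algorithm makes at most $m-2$ evaluations of $V(X)=k^2-(|X|-k)^2$. Some nonzero $g(X)=\sum_{I\subseteq X,\,|I|=k}\gamma_I$ vanishes on the evaluated packages and on the named package. Changing sign if necessary, assume that some $\gamma_I>0$. The algorithm behaves identically on $V+g$ and names a package worth at most $k^2$, although $I$ is worth more. Hence $D(G(\Pi))\ge m-1$.

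The planner can estimate $w$ before evaluating anything. For each group, the proof of Claim 6.1 finds $r$ short cycles. A largest family of disjoint odd $J$-paths, of size $r'$ say, can then be found in polynomial time (Chudnovsky, Cunningham and Geelen 2008). This gives $r+r'$ of the required cycles, and a set of at most $3r+2r'$ projects meets all of them. Thus $w$ can be approximated within a factor of three in time polynomial in $n$ and $m$.

The theorem has several limits. The constants in the two exponents do not match. It also does not bound running time, since the maximum independent set problem is already a special case with groups of size two and $w\le1$. Patterns cannot express a restriction that permits an interaction while forbidding its subsets, as Page's UNI does. Such a class inherits only the upper bound of a pattern containing it.

Finally, ALGO–CN is not bottom–up, and with substitutes no bottom–up algorithm is always optimal. With just two substitute projects, the first nonempty package evaluated may have positive value without being contained in any optimum. Page's question about bottom–up efficiency for all quasi-supermodular functions is not addressed here.

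## Appendix

## A Proofs of the Lower Bounds

Both bounds are trivial when $w=0$, so let $d=w\ge1$. Fix a group $K$ and $d$ disjoint odd cycles, the $k$th containing distinct projects $a_k,b_k\in K$. Represent a package $X$ by $x\in\{-1,1\}^N$, with $x_i=1$ when $i\in X$.

The two arcs of the $k$th cycle between $a_k$ and $b_k$ have opposite parities. For either choice of $\tau_k\in\{-1,1\}$, there is therefore an arc $P_k$ whose edge signs have product $\tau_k$. Given these choices, define

$$L(x)=\sum_{k=1}^d\ \sum_{e=ij\in P_k}\big(\operatorname{sign}(e)\,x_ix_j-1\big).$$

Call $x$ **consistent** if $L(x)=0$. Otherwise $L(x)\le-2$. A consistent $x$ has $x_{b_k}=\tau_kx_{a_k}$ for every $k$. Because the arcs are disjoint paths, every choice of $(x_{a_1},\dots,x_{a_d})$ extends to a consistent package.

A term $\pm x_ix_j$ has cross effect $\pm4$ on the pair $\{i,j\}$ and zero on every other pair. Its only nonzero coefficient on a set of size at least two is $\pm4$, on that pair. So the terms of $L$ have signs that the pattern allows.

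### A.1 Signs of Cross Effects

pf of Claim 6.7: For each pair $\{i,j\}\subseteq K$, fix a sign $\epsilon_{ij}\in\{-1,1\}$ that the pattern allows. The proof has three parts.

Part 1: A nearly flat function.

For $k<l$, consider the terms

$$\epsilon_{a_ka_l}x_{a_k}x_{a_l},\qquad\epsilon_{b_ka_l}x_{b_k}x_{a_l},\qquad\epsilon_{a_kb_l}x_{a_k}x_{b_l}.$$

On consistent packages, each is a fixed sign times $x_{a_k}x_{a_l}$. Call $(k,l)$ *rigid* if the three signs agree. This happens for exactly one of the four choices of $(\tau_k,\tau_l)$. By averaging, we can fix $\tau$ so that at most $\frac14\binom d2<d^2/8$ pairs are rigid.

Let $H$ be the sum of the first term for every pair $k<l$ and, for each pair that is not rigid, one of the other two terms with the opposite sign. On consistent packages, the terms of every nonrigid pair cancel. Thus $|H|<d^2/8$ on consistent packages, and $|H|\le d^2$ everywhere. The function

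$$V_0=d^2L+H$$

is therefore less than $d^2/8$ everywhere, and greater than $-d^2/8$ on consistent packages.

Part 2: A hidden optimum.

Let $\phi(y)=\frac12\big(\max\{0,y-d/4\}\big)^2$. For $z\in\{-1,1\}^d$, put

$$h_z(x)=\phi\Big(\sum_kz_kx_{a_k}\Big),\qquad V_z=V_0+h_z.$$

The derivative of $\phi$ is 1-Lipschitz, and changing one $x_{a_k}$ moves its argument by 2. So the cross effect of $h_z$ on $\{a_k,a_l\}$ is at most 4 in absolute value. Its sum with the cross effect $4\epsilon_{a_ka_l}$ supplied by $H$ is zero or has sign $\epsilon_{a_ka_l}$. The function $h_z$ has no other cross effects and depends only on projects in $K$. Hence $V_0$ and every $V_z$ belong to $G(\Pi)$ once their values at $\emptyset$ are subtracted.

A consistent package with $x_{a_k}=z_k$ for every $k$ has

$$V_z(x)>\frac{9d^2}{32}-\frac{d^2}8>\frac{d^2}8.$$

It follows that no package with $h_z(x)=0$ is optimal for $V_z$.

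Part 3: The count.

Choose $z$ uniformly. For each fixed package, Hoeffding's inequality gives

$$\Pr[h_z(x)>0]\le\exp\left(-\frac{(d/4)^2}{2d}\right)=e^{-d/32}.$$

Take an algorithm that makes at most $q$ evaluations, fix its random choices, and run it on the normalized $V_0$. Consider the evaluated packages, the named package and $\emptyset$. With probability at least $1-(q+2)e^{-d/32}$, the function $h_z$ vanishes on all of them. In that event the algorithm behaves identically on the normalized $V_z$ and names a package that is not optimal. Averaging over its random choices gives $(q+2)e^{-d/32}\ge2/3$. ∎

### A.2 Signs of Coefficients

pf of Claim 6.8: Let $\epsilon\in\{-1,1\}$ be the label of $K$, and choose $\tau_k=-1$ for every $k$. Let $K'=\{a_1,b_1,\dots,a_d,b_d\}$, and let $\mathcal T$ be the family of the $2^d$ subsets of $K'$ that contain exactly one project of each pair $\{a_k,b_k\}$. The intersections of consistent packages with $K'$ are exactly the members of $\mathcal T$.

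For $\mathcal S\subseteq\mathcal T$, define

$$V_{\mathcal S}(X)=4^dL(x)+\epsilon\,2^{|X\cap K'|}+2^{-d}\sum_{I\in\mathcal S}\mathbf 1[X\cap K'=I].$$

The second term has coefficient $\epsilon$ on every subset of $K'$ and zero elsewhere. Each indicator has coefficients in $\{-1,0,1\}$, again only on subsets of $K'$. Since $|\mathcal S|\le2^d$, every nonzero coefficient of the last two terms together has sign $\epsilon$. So $V_{\mathcal S}$ belongs to $G^*(\Pi)$ once its value at the empty package is subtracted. That value does not depend on $\mathcal S$.

Before this subtraction, an inconsistent package is worth at most $-4^d+1<-2^d$. A consistent package is worth $\epsilon2^d$, plus $2^{-d}$ if $X\cap K'\in\mathcal S$. If $\mathcal S=\{I\}$, every optimum therefore satisfies $X\cap K'=I$.

Take an algorithm that makes at most $q$ evaluations, fix its random choices, and run it with $\mathcal S$ empty. The evaluated packages and the named package have at most $q+1$ different intersections with $K'$. For every other $I\in\mathcal T$, the algorithm behaves identically when $\mathcal S=\{I\}$, and it fails. Averaging over $I$ and the random choices gives $(q+1)2^{-d}\ge2/3$. ∎

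pf of Corollary 6.2: Give the agents $V_{\mathcal S_1}$ and $V_{\mathcal S_2}$. If $\mathcal S_1$ and $\mathcal S_2$ intersect, every maximizer $X$ of the sum has $X\cap K'\in\mathcal S_1\cap\mathcal S_2$. Once a maximizer is announced, the agents can therefore decide whether their families intersect with two more bits. Deciding whether two subsets of a set of size $M$ intersect, with success probability $2/3$, requires $\Omega(M)$ bits (Kalyanasundaram and Schnitger 1992). Here $M=2^w$. ∎
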